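# The Statistical Price of Relaxing Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong et al. (2022) placed distribution alignment and support alignment at the two ends of a spectrum, indexed by a tolerance $\beta$ on the density ratio. We ask how accurately an alignment can be learned from $n$ samples at each point of this spectrum. We work in a fixed dimension $d\ge2$, with unknown densities that are bounded above and below on unknown supports with regular boundaries. For domains that differ by a translation, we determine the minimax error at every tolerance, up to a factor $n^{o(1)}$. Distribution alignment has error $n^{-(d+1)/(2d)}$, which is faster than $n^{-1/2}$. Every fixed positive tolerance raises the error to $n^{-1/d}$, the rate of support alignment. For tolerances that decay polynomially in $n$, the exponent is an explicit piecewise linear function with infinitely many phase transitions. The upper bounds extend to identifiable finite-dimensional families of smooth invertible encoders, and to label shift between separated connected classes.

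## 1 Introduction

Matching the feature distributions of two domains (Ganin et al., 2016) can force classification errors when the class proportions differ (Zhao et al., 2019). Wu et al. (2019) therefore proposed to bound the density ratio by $1+\beta$ instead. Tong et al. (2022) proposed to match only the supports, and showed that this is the limit $\beta\to\infty$ of the symmetrized relaxation.

That theory concerns population distributions. A learner sees finite samples, and every relaxation discards information that it could have used. Tong et al. observed that their mini-batch objective drifts toward distribution alignment unless it is given a long history of samples. This raises a question that does not depend on any algorithm: *how much data does each notion of alignment require?*

We answer it for the problem with which Tong et al. illustrate support alignment, the recovery of a translation between two domains. We keep their assumption of densities bounded above and below, take $d\ge2$, and add a regularity condition on the boundary. The supports and densities are unknown, and the densities need not be continuous. Our contributions are the following, with proofs in Appendix A.

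1. In Section 2, we state the minimax rate for every tolerance, up to a factor $n^{o(1)}$. Accuracy $\epsilon$ takes $\epsilon^{-2d/(d+1)+o(1)}$ samples at $\beta=0$, and $\epsilon^{-d+o(1)}$ samples at every fixed $\beta>0$.
2. In Section 3, we give estimators that attain these rates. They apply to identifiable finite-dimensional families of smooth invertible encoders. When the classes are connected and separated, only the tolerance *within* classes enters the bound.
3. In Section 4, we give the matching lower bound, which applies to every algorithm, and describe the phase transitions of the rate. Table 1 shows the first few.

| Tolerance $\beta$ | Minimax error |
|---|---|
| $0$ to $n^{-1/4}$ | $n^{-3/4}$ |
| $n^{-1/4}$ to $n^{-1/16}$ | $n^{-7/12}\beta^{2/3}$ |
| $n^{-1/16}$ to $n^{-1/24}$ | $n^{-1/2}\beta^{2}$ |
| $n^{-1/24}$ to $n^{-1/64}$ | $n^{-11/20}\beta^{4/5}$ |
| $n^{-1/64}$ to $n^{-1/88}$ | $n^{-1/2}\beta^{4}$ |
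| $\vdots$ | $\vdots$ |
| any fixed $\beta\in(0,\infty]$ | $n^{-1/2}$ |

*Table 1: Theorem 2.1 in the plane, up to factors $n^{o(1)}$.*

## 2 Minimax rate of alignment

**Notation.** We identify a distribution $p$ on $\mathbb R^d$ with its density and write $S_p=\operatorname{supp}(p)$. The pushforward by $T$ is $T_\sharp p$, the volume of a set $A$ is $|A|$, and $d_H$ is the Hausdorff distance. We write $x_+=\max(x,0)$. The symbol $\lesssim$ hides constants that depend on fixed parameters, but not on $n$ or $\beta$.

### 2.1 Alignment from samples

Fix $d\ge2$, $C\ge2$ and $\kappa\in(0,1)$. Let $\mathcal P$ be the set of densities $p$ whose support $S\subset B(0,1/\kappa)$ satisfies the following conditions.

- **(D)** $1/C\le p\le C$ on $S$.
- **(G1)** For $z\in\partial S$ and $0<s\le\kappa$, the ball $B(z,s)$ contains a ball of radius $\kappa s$ inside $S$ and another outside $S$.
- **(G2)** $|\{z:\operatorname{dist}(z,\partial S)\le s\}|\le s/\kappa$ for $0<s\le1$.

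Condition (D) is the density assumption of Tong et al. Every bounded Lipschitz domain satisfies (G1) and (G2) for some $\kappa$.

Call $p$ and $q$ *$\beta$-aligned* if
$$p\le(1+\beta)q\qquad\text{and}\qquad q\le(1+\beta)p .$$
For $\beta=\infty$ we require only $S_p=S_q$. These are the pairs on which the objective $\mathcal D_W^{\beta,\beta}$ of Tong et al. vanishes. Thus $\beta=0$ is distribution alignment and $\beta=\infty$ is support alignment.

We observe $n$ independent points from each of $p,q\in\mathcal P$. For an unknown $\theta^*\in[-1,1]^d$, the densities $p$ and $q(\cdot+\theta^*)$ are $\beta$-aligned. The supports are compact, so they determine $\theta^*$ at every tolerance. The minimax error is
$$R_n(\beta)=\inf\Big\{\epsilon:\ \text{some estimator satisfies }\sup_{p,q,\theta^*}\mathbb P\big(|\hat\theta-\theta^*|>\epsilon\big)\le\tfrac14\Big\}.$$
It is nondecreasing in $\beta$.

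### 2.2 The rate at every tolerance

For $b\in[0,\infty]$, define
$$E(b)=1+\min\left\{\frac{d-1}2,\ \ \max_{m\ge1}\ \min\Big(2mb,\ \frac{2dmb+d-1}{2dm+2}\Big)\right\},\tag{1}$$
where $m$ ranges over the integers.

**Theorem 2.1.** *Let $d\ge2$, $C\ge2$ and $0<\kappa\le\kappa_0(d)$. Suppose that $\min(\beta_n,1)=n^{-b/d+o(1)}$, where the case $b=\infty$ includes $\beta_n=0$. Then*
$$R_n(\beta_n)=n^{-E(b)/d+o(1)}.$$
*In particular, $R_n(0)=n^{-(d+1)/(2d)+o(1)}$, and $R_n(\beta)=n^{-1/d+o(1)}$ for every fixed $\beta\in(0,\infty]$.*

The mechanism is as follows. A sample locates the boundary up to a layer of width about $n^{-1/d}$. A wrong translation produces a large discrepancy between the densities on a thin part of this layer. The tolerance permits a discrepancy of size $\beta$ on all of it. A statistic of degree $2m$ separates the two more sharply as $m$ grows, but it needs $2m$ sample points close together. The two terms of the inner minimum in (1) express this trade-off.

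**Remark 2.2.** A fixed bound on the density ratio, however close to one, gives no polynomial advantage over knowing only that the supports agree. At any fixed $\beta>0$, matching the samples in Hausdorff distance already attains the optimal exponent.

**Remark 2.3.** The lower bound holds over the class defined by (G1) and (G2). Its proof uses graphs of step functions, and we do not claim it for smaller classes such as convex or smooth supports.

## 3 Alignment by pairwise comparisons

The upper bound holds for more general encoders. Let $T_\theta$, $\theta\in[-1,1]^k$, be known $C^1$ diffeomorphisms of $\mathbb R^d$ with
$$\|DT_\theta\|_\infty,\ \|D(T_\theta^{-1})\|_\infty\le1/\kappa,\qquad \|T_\theta-T_{\theta'}\|_{C^1(B(0,2/\kappa))}\le|\theta-\theta'|/\kappa.\tag{2}$$
We assume that the supports identify the parameter: for some $c_0>0$ and all $\theta$,
$$\sup_{\|f\|_{C^2}\le1}\Big|\int_{T_\theta(S_q)}f-\int_{S_p}f\Big|\ \ge\ c_0|\theta-\theta^*|.\tag{3}$$
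Translations $T_\theta(z)=z-\theta$ satisfy both conditions. For (3), take $f$ linear on a large ball and use $|S_p|\ge1/C$.

Fix an integer $m\ge1$ and put
$$t=\Big(\frac{\log^2n}{n}\Big)^{1/d},\qquad \epsilon_m=t\Big[\beta^{2m}+\big(\beta^{dm}\,t^{(d-1)/2}\big)^{1/(dm+1)}+t^{(d-1)/2}\Big].$$
Let $\varphi$ be a smooth probability density supported in the unit ball, and let $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$. Two candidates at distance $\delta=|\theta-\theta'|$ are compared at the scale
$$\rho=\max\Big\{C_2\delta,\ \ t\big(C_3t^{(d+1)/2}/\delta\big)^{2/(d(2m-1))}\Big\}.\tag{4}$$
The residual of $\theta$ is $e_\theta=(T_{\theta\sharp}q-p)*\varphi_\rho$. Given a layer $\Omega$ around the boundary, the score of $\theta$ against $\theta'$ is
$$\mathcal S(\theta,\theta')=\int_\Omega(e_{\theta'}+e_\theta)(e_{\theta'}-e_\theta)^{2m-1}\,dz.\tag{5}$$
This score is antisymmetric. Estimating its $2m$ factors by kernel sums from independent subsamples gives an unbiased estimate.

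**Algorithm 1.** The constants $C_1,\dots,C_5$ are chosen in Appendix A.1.

1. Set aside half of each sample as pilot sets $X$ and $Y$.
2. From a grid of mesh $n^{-2}$, retain the candidates $\theta$ with $d_H(T_\theta Y,X)\le C_1t$.
3. Let $\Omega$ be the set of $z$ such that $B(z,C_5t)$ contains both a point of $X$ and a ball of radius $t$ that misses $X$.
4. For each retained pair at distance at least $C_4\epsilon_m$, compute order $\log n$ independent estimates of (5). Use the same subsamples for every pair. Say that $\theta$ *beats* $\theta'$ if more than half of the estimates are positive.
5. Return a retained candidate that beats all candidates it was compared with. If there is none, return an arbitrary value.

**Theorem 3.1.** *Let $p,q\in\mathcal P$, let $p$ and $T_{\theta^*\sharp}q$ be $\beta$-aligned, and assume (2) and (3). For each fixed $m\ge1$, Algorithm 1 satisfies*
$$|\hat\theta-\theta^*|\lesssim\min(t,\epsilon_m)$$
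*with probability $1-o(1)$, uniformly over such pairs and over $\beta\in[0,\infty]$.*

**Effect of label shift.** A change in class proportions makes the overall tolerance constant, where the minimax rate is slowest. For separated classes this loss can be avoided by reweighting, as in Tachet des Combes et al. (2020).

**Corollary 3.2.** *Let $p,q\in\mathcal P$ with $T_{\theta^*}(S_q)=S_p$, and assume (2) and (3). Suppose that $S_p$ consists of connected classes at mutual distance at least $\kappa$. Suppose that the conditional distributions of $p$ and $T_{\theta^*\sharp}q$ on each class are $\beta$-aligned. Then an estimator that uses no labels attains the bound of Theorem 3.1.*

## 4 Spectrum of rates

### 4.1 Lower bounds

Put
$$X_m(b)=\frac{d-1-2b}{2dm+2}.$$
For $b\le(d-1)/2$, formula (1) becomes
$$E(b)=1+b+\max_{m\ge1}\min\{(2m-1)b,\ X_m(b)\}.\tag{6}$$

**Theorem 4.1.** *Let $d\ge2$, $C\ge2$ and $0<\kappa\le\kappa_0(d)$. Then:*

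1. *$R_n(0)\ge n^{-(d+1)/(2d)-o(1)}$.*
2. *If $b>0$, $m\ge1$ and $x>\max\{(2m-3)_+b,\ X_m(b)\}$, then $R_n(n^{-b/d})\ge n^{-(1+b+x)/d-o(1)}$.*

The proof uses a boundary that is random at many scales. Shifting it changes the correlations between sample points, and we sort these changes by how the points cluster. There are three kinds of cluster.

- Clusters with few nearby points can be imitated by a perturbation of the densities that respects the tolerance.
- Clusters of exactly $2m-1$ nearby points are cancelled by faint signed copies of the boundary, placed inside the support. This explains why only even degrees appear in (1).
- Larger clusters can either be imitated or are too rare to be detected.

### 4.2 Phase transitions

Let $b_0'=(d-1)/2$, and for $m\ge1$ let
$$b_m=\frac{d-1}{2+(2m-1)(2dm+2)},\qquad b_m'=\frac{d-1}{2+(2m-1)(2dm+2d+2)}.$$
These numbers satisfy $b_0'>b_1>b_1'>b_2>\cdots$ and tend to zero.

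**Proposition 4.2.** *The function $E$ is continuous and equals $(d+1)/2$ for $b\ge b_0'$. It is affine with slope $dm/(dm+1)$ on $[b_m,b_{m-1}']$, and affine with slope $2m$ on $[b_m',b_m]$. As $b\downarrow0$,*
$$E(b)-1\sim\sqrt{(d-1)b/d}.$$

Thus a tolerance leaves the exponent of distribution alignment unchanged precisely when $\beta_n\le n^{-(d-1)/(2d)+o(1)}$.

## 5 Related work

**Relaxed and support alignment.** The relaxation is due to Wu et al. (2019). Its symmetric form and its connection with support alignment are due to Tong et al. (2022). Those papers give objectives, algorithms and population guarantees, but no minimax rates for learning the alignment.

**Boundary estimation.** Rates of order $n^{-1/d}$ for support estimation are classical (Korostelev and Tsybakov, 1993; Cuevas and Rodríguez-Casal, 2004). So is the fact that jumps of a known density speed up location estimation (Ibragimov and Has'minskii, 1981). Integral functionals of an unknown boundary can be estimated faster than the boundary itself (Gayraud, 1997; Baldin and Reiß, 2016; Arias-Castro et al., 2016; Reiß and Selk, 2017). These are the closest earlier results. In the plane, our rate at $\beta=0$ agrees with that of Reiß and Selk for linear functionals of a Lipschitz boundary. Their bias corrections use one sample and a density that is uniform, known or estimable. Here the densities are arbitrary bounded measurable functions, and the corrections come from comparing the two samples.

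**Tolerant testing and moment matching.** Canonne et al. (2022) determined, up to a logarithm, the price of a total variation tolerance in testing discrete distributions. Liu and Oh (2019) estimated violations of a density ratio bound on a finite alphabet. Lower bounds by moment matching were developed by Lepski et al. (1999), Valiant and Valiant (2011) and Wu and Yang (2019), and were applied to optimal transport by Niles-Weed and Rigollet (2022). We follow this approach, but must match spatial correlations at many scales while the supports remain exact translates.

**Other tools.** Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983). Higher-order unbiased statistics at scales below the sample spacing appear in Robins et al. (2008). Random signs are a standard way to bound projective tensor norms (Ryan, 2002).

## 6 Conclusion and future work

We determined the minimax exponent for recovering a translation across the alignment spectrum, for bounded densities on regular supports. An unstructured tolerance is expensive, whereas label shift between separated connected classes leaves the rate unchanged. We have not determined the $n^{o(1)}$ factors. Algorithm 1 searches a fine grid and is not meant for practical use. It would be useful to attain its rates with an adversarial method, and to treat encoders that are not invertible.

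## References

- E. Arias-Castro, B. Pateiro-López, A. Rodríguez-Casal. Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333, 2016.
- N. Baldin, M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.*, 2016.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- A. Cuevas, A. Rodríguez-Casal. On boundary estimation. *Adv. Appl. Probab.*, 2004.
- Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.
- G. Gayraud. Estimation of functionals of density support. *Math. Methods Statist.*, 1997.
- I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
- A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
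- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- X. Liu, S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.
- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- M. Reiß, L. Selk. Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 2017.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- R. Ryan. *Introduction to Tensor Products of Banach Spaces*. Springer, 2002.
- R. Tachet des Combes, H. Zhao, Y.-X. Wang, G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS*, 2020.
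- S. Tong, T. Garipov, Y. Zhang, S. Chang, T. Jaakkola. Adversarial support alignment. *ICLR*, 2022.
- G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Y. Wu, E. Winston, D. Kaushik, Z. Lipton. Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*, 2019.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. *ICML*, 2019.

## A Proofs of the theoretical results

### A.1 Proof of Theorem 3.1

Write $S=S_p$, and let $\theta^\circ$ be a grid point nearest to $\theta^*$.

**Step 1: the pilot sets.** Every ball of radius $t$ contains a cube of a fixed grid of side $t/\sqrt d$. Such a cube inside a support is missed by the pilot sample with probability at most $e^{-c\log^2n}$. So with probability $1-o(1)$, every ball of radius $t$ inside $S_p$ contains a point of $X$, and likewise for $S_q$ and $Y$. We condition on pilot sets with this property.

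By (G1), $d_H(X,S_p)$ and $d_H(Y,S_q)$ are $O(t)$. Hence $\theta^\circ$ is retained if $C_1$ is large, and every retained $\theta$ has $d_H(T_\theta S_q,S_p)\lesssim t$. Each point of $T_\theta S_q\triangle S_p$ is then within $O(t)$ of one of the two boundaries. By (G2) and (2), this set has volume $O(t)$, so (3) gives
$$|\theta-\theta^*|\lesssim t\quad\text{for every retained }\theta.\tag{7}$$
If $\beta\ge1$ and $C_4$ is large, no comparisons are made and the theorem follows. Assume from now on that $\beta<1$.

We will take $C_4\ge C_3$. Then (4) and (7) give $\rho\le C't$ for every compared pair, where $C'$ does not depend on $C_3$ or $C_4$. Set $C_5=C'+1/\kappa$. By (G1), $\Omega$ contains
$$L_\rho=\{z:\operatorname{dist}(z,\partial S)\le\rho\}.$$
Conversely, for $z\in\Omega$ the ball $B(z,C_5t)$ meets both $S$ and its complement. Thus $|\Omega|\lesssim t$.

**Step 2: the population score.** Let $\theta'$ be retained, with $\delta=|\theta'-\theta^\circ|\ge C_4\epsilon_m$. In particular $\delta\ge n^{-3/4}$. Put
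$$G=e_{\theta'}-e_{\theta^\circ},\qquad q^*=T_{\theta^*\sharp}q,\qquad \psi=T_{\theta'}\circ T_{\theta^*}^{-1}-\mathrm{id}.$$
On a fixed neighborhood of $S$ we have $\|\psi\|_{C^1}\lesssim\delta$. Replacing $\theta^\circ$ by $\theta^*$ changes its residual by $O(n^{-2}/\rho)=O(1/n)$. Therefore, on $L_\rho$,
$$
\begin{aligned}
G(z)&=\int\big[\varphi_\rho(z-v-\psi(v))-\varphi_\rho(z-v)\big]q^*(v)\,dv+O(1/n)\\
&=-\psi(z)\cdot\nabla(q^**\varphi_\rho)(z)+O(\delta+\delta^2/\rho^2).
\end{aligned}\tag{8}
$$

Let $c=1/(2C)$, so that $q^*\ge c$ on $S$. The Lipschitz function $\chi=\min(q^**\varphi_\rho,c)$ equals $c\mathbf 1_S$ outside $L_\rho$. For $\|f\|_{C^2}\le1$, integration by parts and (G2) give
$$\int_{L_\rho}|\psi\cdot\nabla(q^**\varphi_\rho)|\ \ge\ \Big|\int f\,\psi\cdot\nabla\chi\Big|\ \ge\ c\Big|\int_S\operatorname{div}(f\psi)\Big|-O(\delta\rho).$$
A change of variables shows that
$$\int_S\operatorname{div}(f\psi)=\int_{T_{\theta'}S_q}f-\int_Sf+O(\delta^2).$$
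Combining these facts with (3) and (8), we get $\int_{L_\rho}|G|\ge c'\delta-O(\delta\rho+\delta^2/\rho)$ for some $c'>0$. This is at least $c'\delta/2$ when $C_2$ and $n$ are large.

Write $\|\cdot\|$ for the norm of $L^{2m}(\Omega)$. Hölder's inequality on $L_\rho$, and the bound $|q^*-p|\le C\beta$, give
$$\|G\|\gtrsim\delta\rho^{-1+1/(2m)},\qquad \|e_{\theta^\circ}\|\lesssim(\beta+1/n)\,t^{1/(2m)}.$$
We claim that $\|e_{\theta^\circ}\|\le\|G\|/4$. Since $t/n=o(\delta)$, it suffices that $\delta$ exceed a large multiple of $\beta t^{1/(2m)}\rho^{1-1/(2m)}$. For the two values of $\rho$ in (4), this asks that $\delta$ exceed a large multiple of
$$t\beta^{2m}\qquad\text{or}\qquad t\big(\beta^{dm}t^{(d-1)/2}\big)^{1/(dm+1)},$$
respectively. Both hold when $C_4$ is large in terms of $C_2$ and $C_3$. Hence
$$\mathcal S(\theta^\circ,\theta')=\|G\|^{2m}+2\int_\Omega e_{\theta^\circ}G^{2m-1}\ \ge\ \tfrac12\|G\|^{2m}\ \gtrsim\ \delta\,(\delta/\rho)^{2m-1}.\tag{9}$$

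**Step 3: sampling error.** With probability $1-o(1)$, the remaining data supply $O(\log n)$ independent Poisson samples from each domain, each of mean size $n'\asymp n/\log n$. Each factor in (5) is estimated from its own pair of samples, by sums of $\varphi_\rho/n'$.

Since $n't^d\gtrsim1$ and $\rho\lesssim t$, the estimate of $(e_{\theta'}+e_{\theta^\circ})(z)$ has second moment $O((t/\rho)^d)$. The estimate of $G(z)$ uses the kernel
$$v\mapsto\varphi_\rho(z-T_{\theta'}v)-\varphi_\rho(z-T_{\theta^\circ}v),$$
which is $O(\delta\rho^{-d-1})$ and is supported on a set of volume $O(\rho^d)$. Its second moment is therefore $O((\delta/\rho)^2(t/\rho)^d)$.

The estimated integrands at points more than $4\rho$ apart are independent. Consequently,
$$\operatorname{Var}\hat{\mathcal S}\ \lesssim\ |\Omega|\,\rho^d\,(\delta/\rho)^{4m-2}(t/\rho)^{2md}\ \lesssim\ (\delta/\rho)^{4m-2}\,t^{d+1}(t/\rho)^{d(2m-1)}.$$
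By (4), the last expression is at most $C_3^{-2}\delta^2(\delta/\rho)^{4m-2}$. For large $C_3$, Chebyshev's inequality and (9) show that each estimate is positive with probability at least $3/4$.

There are $O(n^{2k})$ candidates. With a large multiple of $\log n$ repetitions, $\theta^\circ$ wins all of its comparisons with probability $1-o(1)$. By antisymmetry, any other candidate that does so is within $C_4\epsilon_m$ of $\theta^\circ$. Together with (7), this proves the theorem. ∎

### A.2 Proof of Corollary 3.2

The derivation of (7) uses only equality of supports. It gives a parameter $\tilde\theta$ with error $O(t)$, which suffices if $\beta\ge1$.

Otherwise, link the points of $X$ that are at distance at most $\kappa/3$. Since $X$ is $O(t)$-dense, this recovers the classes. Assigning a target point $v$ to the class of the pilot point nearest to $T_{\tilde\theta}v$ is then always correct.

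By (G1) and (D), each class has mass bounded below in both domains. A fresh part of the data estimates these masses to within $n^{-1/2}\log n$. Thin the remaining target sample class by class, with retention probabilities proportional to the estimated ratios of source mass to target mass.

A constant fraction of the sample remains. Its distribution has support $S_q$ and satisfies (D) with a larger constant. Its image under $T_{\theta^*}$ is $\beta'$-aligned with $p$, where
$$\beta'\lesssim\beta+n^{-1/2}\log n\lesssim\beta+t^{(d-1)/2}.$$
Replacing $\beta$ by $\beta'$ increases $\epsilon_m$ by at most a constant factor. Theorem 3.1 completes the proof. ∎

### A.3 Hiding a shift in one column

Write points as $(v,y)\in Q\times\mathbb R$, where $Q=[0,1)^{d-1}$. Fix integers $m,L\ge1$ and $1\le J\le\Lambda$. Implicit constants may depend on these. For a large integer $N$, put
$$w_l=N^{-l},\qquad r=w_J,\qquad\varepsilon=w_{\Lambda+1},\qquad\beta_0=\varepsilon/r,\qquad a=(\log N)^{-2}.$$
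The *cubes of level $l$* form the grid partition of $Q$ with side $w_l$. We write $f_\varepsilon(v,y)=f(v,y-\varepsilon)$.

We regard a pair of functions as one function on two copies of $Q\times\mathbb R$. This defines tensor powers of pairs. All $L^2$ norms in this subsection are taken over $|y|\le2$ in each variable.

A *multiplier* is a pair $W=(U,V)$ that equals $(1,1)$ for $y<-3a$ and satisfies
$$|U-1|\le a,\qquad|U_\varepsilon-U|\le a\beta_0,\qquad|V-U|\le a\beta_0.$$
Thus $V$ is close to both $U$ and $U_\varepsilon$, and a multiplier can be used under either shift.

**Lemma A.1.** *For large $N$, there is a random function $u$ on $Q\times\mathbb R$ with the following properties.*

1. *There is a function $g=\sum_{l=0}^\Lambda g_l$, with $g_l$ constant on cubes of level $l$ and $0\le g_l\le aw_l$, such that $u=0$ for $y>g(v)$ and $u\in[3/4,5/4]$ for $y\le g(v)$. Moreover, $u=1$ for $y\le-3a$.*
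2. *The tensors $\Delta_j=\mathbb E(u,u_\varepsilon)^{\otimes j}-\mathbb E(u,u)^{\otimes j}$ satisfy $\|\Delta_j\|_2\le N\varepsilon$ for $j\le L$.*
3. *If $r\le N^{-5L}\beta_0^{(2m-3)_+}$, there is a signed measure $\mu$ on multipliers, of total mass zero and total variation at most $1/2$, such that*
$$\Big\|\Delta_j-\int W^{\otimes j}\,d\mu(W)\Big\|_2\le N^{4dL}\,\varepsilon\,r^{md}\qquad(j\le L).$$

**Proof. Step 1: construction.** Let $M=\Lambda+1+Jmd$, so that $N^{-M}=\varepsilon r^{md}$. Choose $K$ and real numbers $\alpha_0=1$ and $\alpha_1,\dots,\alpha_K\in[-1/4,1/4]$ such that
$$\sum_{i=0}^K\alpha_i^{2m-1}P(i)=0\quad\text{for every polynomial $P$ of degree less than }M.\tag{10}$$
To see that they exist, represent evaluation at $0$ by weights $H(i/K)/K$ on $i=1,\dots,K$, where $H$ is a polynomial of degree less than $M$. The matrix of the linear system for $H$ converges to the invertible Hilbert matrix, so the weights are $O(1/K)$. For large $K$, take the $(2m-1)$-th roots of their negatives.

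Build a rooted tree with levels $0,\dots,\Lambda$. Each node $\nu$ has a cube $Q_\nu$ of its level, and the root has $Q$. A node has one child for each subcube of the next level. The exception is that a node of level $J-1$ has $K+1$ children for each subcube, with *copy indices* $0,\dots,K$. At all other levels the copy index is $0$.

Let $\omega$ be a smooth probability density supported in $[0,1]$. Each node $\nu$ of level $l$ receives an independent offset $\xi_\nu$ with density $\omega_l(y)=\omega(y/(aw_l))/(aw_l)$. The root has height $s=0$. A child of $\nu$ with copy index $i$ has height $s_\nu+\xi_\nu-2ari$. Let $\alpha_\nu=1$ at levels less than $J$. At the other levels let $\alpha_\nu=\alpha_i$, where $i$ is the copy index of the level-$J$ node on the path to $\nu$.

Let $F_l(y)$ be the probability that a sum of independent offsets of levels $l,\dots,\Lambda$ is at least $y$, and let $F_{\Lambda+1}=\mathbf 1_{y\le0}$. Define $D_{\rm root}=F_1(y-\xi_{\rm root})-1$. For $\nu$ of level $l\ge1$, define
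$$D_\nu(v,y)=\alpha_\nu\mathbf 1_{Q_\nu}(v)\big[F_{l+1}(y-s_\nu-\xi_\nu)-F_l(y-s_\nu)\big].$$
Finally, set $u=1+\sum_\nu D_\nu$.

Fix $v$. Along the path with copy index $0$, the sum telescopes to $\mathbf 1_{y\le g(v)}$, where $g(v)$ is the sum of the offsets on that path. The part with copy index $i\ge1$ also telescopes. It is bounded by $|\alpha_i|$ and vanishes outside $(s_\nu,s_\nu+2ar)$, where $\nu$ is its node of level $J$. These intervals are disjoint and lie between $-a$ and $g(v)$. This proves statement 1.

For $\nu$ of level $l\ge1$, the functions of $\nu$ and its descendants are supported in the *window* $Q_\nu\times[s_\nu-3aw_l,\ s_\nu+3aw_l]$. For large $N$ these windows are nested.

**Step 2: shapes.** Expand
$$\mathbb E(u-1)^{\otimes j}=\sum_{\nu_1,\dots,\nu_j}\mathbb E\,D_{\nu_1}\otimes\dots\otimes D_{\nu_j}.$$
The *shape* $\sigma$ of a tuple is the rooted tree spanned by its nodes, with label $i$ placed at $\nu_i$. It records copy indices and forgets cubes. The number of shapes does not depend on $N$ once $N$ is large.

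Let $|\sigma|$ be the number of nodes of $\sigma$. Let $\rho_i=w_l$, where $l$ is the level of label $i$. Let $A_\sigma$ be the sum of the terms of shape $\sigma$, and let $\Delta_\sigma$ be its image under the linear map
$$\bigotimes_if_i\ \longmapsto\ \bigotimes_i\big(f_i,(f_i)_\varepsilon\big)-\bigotimes_i(f_i,f_i).\tag{11}$$
Then $\sum_\sigma\Delta_\sigma$ is the analogue of $\Delta_j$ with $u-1$ in place of $u$. By the binomial expansion, it suffices to prove statements 2 and 3 for these centered tensors, with $W-(1,1)$ in place of $W$.

Each $D_\nu$ is bounded by one and has total variation at most two in $y$. It is translated by $\xi_{\rm root}$, whose density is $O(1/a)$. Hence $\mathbb E|(D_\nu)_\varepsilon-D_\nu|\lesssim\varepsilon/a$ pointwise. Only $O(1)$ nodes lie over any given $v$, so
$$\|\Delta_\sigma\|_\infty\lesssim\varepsilon/a.\tag{12}$$
This proves statement 2.

On the support of $\Delta_\sigma$, two arguments whose labels have a common ancestor of level $l$ are within $O(w_l)$ of each other. Let $\deg\nu$ count the children and the labels of $\nu$ in $\sigma$. Merging groups of arguments from the leaves to the root gives
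$$|\operatorname{supp}\Delta_\sigma|\ \lesssim\ \prod_{\nu\in\sigma}w_{\operatorname{level}(\nu)}^{\,d(\deg\nu-1)}=\Big(N^{|\sigma|-1}\prod_i\rho_i\Big)^d.\tag{13}$$
The equality holds because each node other than the root is $N$ times narrower than its parent.

**Step 3: factorization.** In position $i$, use the norm
$$\|f\|_{(i)}=\max\big\{\|f\|_\infty,\ (\rho_i/\varepsilon)\|f_\varepsilon-f\|_\infty\big\}.$$
Say that a tensor has *cost* at most $c$ if it is the integral of products of factors of norm at most one, against a signed measure of total variation at most $c$. We claim that
$$\operatorname{cost}(A_\sigma)\le N^{4L-|\sigma|},\tag{14}$$
with all factors vanishing for $y<-3a$.

We first record a packing fact. Suppose that $A$ has cost $c$, with all factors supported in one set. Let $\tau_p$ be translations such that the images of this set, each joined with its $\varepsilon$-shift, are disjoint. Then $\sum_p\lambda_p\tau_pA$ has cost at most $c\max_p|\lambda_p|$. Indeed, for independent random signs $\zeta_{p,i}$,
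$$\sum_p\lambda_p\bigotimes_{i\le j}\tau_pf_i=\mathbb E\Big[\bigotimes_{i<j}\Big(\sum_p\zeta_{p,i}\tau_pf_i\Big)\otimes\Big(\sum_p\lambda_p\prod_{i<j}\zeta_{p,i}\ \tau_pf_j\Big)\Big].$$
By disjointness, each sum has the norm of its largest summand.

We now build $A_\sigma$ from the leaves to the root, keeping all factors in the window of the current node until the root is reached. At a node $\nu$ of level $l$, its tensor is obtained in three steps.

- *Sum over distinct placements of its $c$ children.* Color the available children independently and uniformly with $c$ colors. The sum is $c^c$ times the expected product of $c$ sums, one for each color. Each of these runs over disjoint cubes, since the copy index is prescribed. By the packing fact, the cost is at most $c^c$ times the product of the children's costs.
- *Multiply by $D_\nu$ for each label at $\nu$.* Each such factor has norm $O(N/a)$. This follows from the Lipschitz bound on $F_{l+1}$ when $l<\Lambda$, and from $w_\Lambda/\varepsilon=N$ when $l=\Lambda$.
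- *Average over $\xi_\nu$.* This does not increase the cost.

If $\nu$ has one child and no label, the average gains a factor $O(1/N)$. In this case $\xi_\nu$ only translates a tensor whose factors lie in a slab of height $6aw_{l+1}$. Write $\xi_\nu=y_0+7aw_{l+1}p$, with $p$ an integer and $0\le y_0<7aw_{l+1}$. Since $\varepsilon<aw_{l+1}$, the packing fact applies to the sum over $p$. Integrating over $y_0$ multiplies the cost by at most $7aw_{l+1}\|\omega_l\|_\infty\lesssim1/N$.

At most $2j$ nodes have a label or more than one child. The total cost is thus $O((N/a)^jN^{2j-|\sigma|})$, which proves (14).

Next, give pairs the norm
$$\|(f,f')\|_*=\max\big\{\|f\|_\infty,\ \|f_\varepsilon-f\|_\infty/\beta_0,\ \|f'-f\|_\infty/\beta_0\big\}.$$
If $\|f\|_{(i)}\le1$, then $\|(f,f)\|_*\le\max(1,r/\rho_i)$ and $\|(0,f_\varepsilon-f)\|_*\le r/\rho_i$. Every term in the expansion of (11) has a factor of the second kind. So the cost of $\Delta_\sigma$ for $\|\cdot\|_*$ is $O(N^{4L}\Gamma_\sigma)$, where
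$$\Gamma_\sigma=N^{-|\sigma|}\min\Big(1,\frac r{\rho_{\min}}\Big)\prod_i\max\Big(1,\frac r{\rho_i}\Big),\qquad\rho_{\min}=\min_i\rho_i.\tag{15}$$

**Step 4: shapes that can be imitated.** Call $\sigma$ *cheap* if $\Gamma_\sigma\le N^{-5L}$. The sum of $\Delta_\sigma$ over cheap shapes of order $j$ is symmetric and has cost $O(N^{-L})$. By polarization, it equals $\int f^{\otimes j}d\mu_j(f)$, where $\|f\|_*\le1$ and $\|\mu_j\|\lesssim N^{-L}$.

Choose a signed measure $\pi_j$ on $[-a,a]$ with
$$\int s^i\,d\pi_j(s)=\mathbf 1_{i=j}\quad(0\le i\le L),\qquad\|\pi_j\|\lesssim a^{-L}.$$
Such a measure is obtained by inverting a Vandermonde matrix. Let $\mu$ be the image of $\sum_{j=1}^L\pi_j\otimes\mu_j$ under $(s,f)\mapsto(1,1)+sf$. Then $\mu$ is carried by multipliers, has total mass zero, and has total variation $o(1)$. Its centered moments of orders $1,\dots,L$ are exactly the sums over cheap shapes.

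Call a label *deep* if its level is at least $J$, and let $k$ be the number of deep labels. In the product in (15), a deep label contributes at most $1/\beta_0$ and any other label contributes one. Since $N^{-|\sigma|}\le\rho_{\min}$,
$$\Gamma_\sigma\le r\beta_0^{-(k-1)_+}.$$
Suppose that a deep label $i$ and the deepest label lie under different nodes of level $J$. Counting the nodes on both paths gives $N^{-|\sigma|}\le\rho_{\min}\rho_i/r$, and hence
$$\Gamma_\sigma\le r\beta_0^{-(k-2)}.$$
By the hypothesis on $r$, a shape that is not cheap therefore has one of two forms.

- **(A)** It has exactly $2m-1$ deep labels, all under one node of level $J$, and no label at level $J-1$.
- **(B)** It has at least $2m$ labels at levels $J-1$ or deeper.

**Step 5: shapes of form (A) cancel.** The parent $\nu$ of the level-$J$ node has no label and no other child. Group the $K+1$ shapes that differ only in the copy index $i$ of this child. They have the same $\Gamma_\sigma$.

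Each deep label carries a factor $\alpha_i$. So the sum of the tensors at $\nu$ is the integral of the vertical translates of one bounded tensor against
$$\sum_{i=0}^K\alpha_i^{2m-1}\,\omega_{J-1}(y+2ari).$$
By (10) and Taylor's theorem, this function has $L^1$ norm $O((r/w_{J-1})^M)=O(N^{-M})$. The remaining operations in Step 3 increase supremum norms by at most a constant factor. These shapes therefore contribute $O(\varepsilon r^{md})$ pointwise.

**Step 6: the remaining shapes have small support.** If $\sigma$ has form (B) and is not cheap, then (15) gives
$$N^{|\sigma|}\prod_i\rho_i\ \le\ \Gamma_\sigma^{-1}\prod_i\max(\rho_i,r)\ \le\ N^{5L}(Nr)^{2m}\ \le\ N^{6L}r^{2m}.$$
The last step uses $2m\le j\le L$. By (12) and (13), $\|\Delta_\sigma\|_2\lesssim a^{-1}N^{3dL}\varepsilon r^{md}$. Summing over shapes proves statement 3. ∎

### A.4 Proof of Theorem 4.1

We prove statement 2 first.

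**Step 1: parameters.** Fix $\gamma\in(0,1)$ and put $h=1/\lceil n^{(1+\gamma)/d}\rceil$ and $L=\lceil4/\gamma\rceil$. For a small fixed $\eta>0$, take
$$N=\lceil h^{-\eta}\rceil,\qquad J=\lceil x/\eta\rceil,\qquad\Lambda+1-J=\lceil b/\eta\rceil.$$
For large $n$,
$$h^{x+2\eta}\le r\le h^x,\qquad h^{b+2\eta}\le\beta_0\le h^b\le n^{-b/d}.$$
Since $x>(2m-3)_+b$, the hypothesis of Lemma A.1(3) holds for small $\eta$. Put $Z_j=\Delta_j-\int W^{\otimes j}d\mu$. The inequality $x>X_m(b)$ says that $2(b+x)+2mdx>d-1$. So, for small $\eta$,
$$h^{-(d-1)}\max_{j\le L}\|Z_j\|_2^2\longrightarrow0.\tag{16}$$

**Step 2: two priors on one column.** Let $\bar\mu\ge|\mu|$ be a positive measure of mass $1/2$, obtained by adding mass at $(1,1)$. Let $B=\lceil3\log_2n\rceil$, so that $aB\to0$. A superscript $[i]$ denotes translation upward by $6ai$. Given multipliers $W_0,\dots,W_{i-1}$, write $\Pi_i=W_0^{[0]}\cdots W_{i-1}^{[i-1]}$, with $\Pi_0=(1,1)$.

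Each prior is a sum of *stages* $i=0,\dots,B$, with $u$ independent of the multipliers.

- Under the alternative, stage $i$ is the pair $\Pi_i\cdot(u,u_\varepsilon)^{[i]}$, with multipliers distributed according to $\bar\mu^{\otimes i}$.
- Under the null, stage $i$ is $\Pi_i\cdot(u,u)^{[i]}$. The multipliers are distributed in the same way, except that for $i\ge1$ the last one has the positive measure $\bar\mu+\mu$.

Stage $i$ has mass $2^{-i}$ under both priors. We normalize both by the same constant in $[1,2]$.

The function $u^{[i+1]}$ equals one wherever $u^{[i]}$ or $u_\varepsilon^{[i]}$ can be nonzero. Multiplying the identity $\Delta_j=\int W^{\otimes j}d\mu+Z_j$, translated by $6ai$, by its moments gives
$$\Delta_j^{[i]}=\int\mathbb E\big(W^{[i]}(u,u)^{[i+1]}\big)^{\otimes j}d\mu(W)+Z_j^{[i]}\cdot\mathbb E\big((u,u)^{[i+1]}\big)^{\otimes j}.$$
Multiply by $\Pi_i^{\otimes j}$ and integrate against $\bar\mu^{\otimes i}$. The left side becomes the effect of the shift in stage $i$. The first term on the right becomes the contribution of $\mu$ to stage $i+1$ of the null.

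It follows that the $j$-th moments of the two priors differ by
$$\sum_{i\le B-2}Y_{i,j}+O(2^{-B}),\qquad\text{where }\ |Y_{i,j}|\lesssim2^{-i}\,|Z_j^{[i]}|.\tag{17}$$
Moreover, $Y_{i,j}$ vanishes unless all of its arguments have $y\le6ai+9a$. On that region, both components of stage $i+2$ are at least $1/2$.

**Step 3: observations in one column.** Given a pair $f$ from a prior, observe a Poisson process of intensity $\lambda f$ on two copies of $Q\times[-1,1]$, where $\lambda=2nh^d\lesssim n^{-\gamma}$. With respect to the measure $\sum_j\lambda^j\,dz_1\cdots dz_j/j!$, the density of a configuration of $j$ points is
$$f^{\otimes j}(z_1,\dots,z_j)\,e^{-\lambda\int f}.$$
Let $P_0$ and $P_1$ be the two mixture densities.

Expand the exponential. The terms of total degree greater than $L$ in $f$ have $L^1$ norm $O(\lambda^{L+1})=O(n^{-3})$. For the other terms, use (17) and the Cauchy–Schwarz inequality. This gives
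$$P_1-P_0=\sum_{i\le B-2}G_i+G_*,\qquad\|G_*\|_1\lesssim n^{-3},\qquad\|G_i\|_2\lesssim2^{-i}\max_j\|Z_j\|_2.$$
Here $G_i$ is supported on configurations of at most $L$ points, all with $y\le6ai+9a$. On these configurations, stage $i+2$ gives $P_1\gtrsim2^{-i}$. Therefore
$$\Big\|\sum_iG_i\big/\sqrt{P_1}\Big\|_2\lesssim\max_j\|Z_j\|_2.$$
By considering whether $|G_*|\le|P_1-P_0|/2$, we obtain the pointwise inequality
$$\frac{(P_1-P_0)^2}{P_1+P_0}\le\frac{4(\sum_iG_i)^2}{P_1}+2|G_*|.$$
The squared Hellinger distance thus satisfies
$$H^2(P_0,P_1)\lesssim\max_j\|Z_j\|_2^2+n^{-3}.\tag{18}$$

**Step 4: assembling the distributions.** Start with $\tilde p=\tilde q=1$ on $[0,1]^{d-1}\times[-1/2,1/2]$. Divide the top face into cubes of side $h$. Around each of them, insert an independent pair from the column prior, with lengths scaled by $h$ and with $y=0$ on the face. Do the same on the bottom face, reflecting $y$ and exchanging the two components. Normalize $\tilde p$ and $\tilde q$ to obtain $p$ and $q$.

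Under the null, take $\theta^*=0$. Under the alternative, take $\theta^*=(0,\dots,0,h\varepsilon)$. In either case, $\tilde p$ and $\tilde q(\cdot+\theta^*)$ have the same support, and their ratio there is $1+O(aB\beta_0)=1+o(\beta_0)$. Hence the normalized densities are $n^{-b/d}$-aligned. The masses of $\tilde p$ and $\tilde q$ tend to one, so (D) holds with $C=2$.

We check the geometric conditions. Up to a constant, the height of each face is a sum over $l\le\Lambda$ of functions that are constant on cubes of side $hw_l$ and take values in $[0,a'hw_l]$. Here $a'=O(aB)=o(1)$. At a scale $s$, the levels with $hw_l<s$ contribute oscillation $o(s)$.

For (G1), take a finest column that witnesses that a boundary point lies on or below the graph, or on or above it. Pass to its smallest ancestor of width at least $s$, or to the whole base if $s>h$. The graph has oscillation $o(s)$ over this cube. There is therefore a ball of radius $c(d)s$ on the required side within distance $s$. On the side faces, exterior balls lie outside the base cube.

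For (G2), divide the base into cubes of side comparable to $s$. If $hw_l\ge s$, only a fraction $O(s/(hw_l))$ of them meet a wall of level $l$. Such a wall adds at most $a'hw_l$ to the oscillation. The boundary is thus covered by $O(s^{-(d-1)}(1+(\Lambda+1)a'))$ cubes of side $s$. For large $n$, both conditions hold with a constant $\kappa_0$ that depends only on $d$.

**Step 5: conclusion.** Observe Poisson processes with intensities $2n\tilde p$ and $2n\tilde q$. There are $2h^{-(d-1)}=O(n^2)$ independent columns, and outside them the two hypotheses agree. By (16), (18) and subadditivity of $H^2$, the total variation distance between the hypotheses tends to zero.

With probability $1-o(1)$, each process supplies $n$ independent points from its normalized density. An estimator with error at most $h\varepsilon/3$ and success probability $3/4$ would therefore give a test with total error at most $1/2+o(1)$. This is impossible, so for large $n$,
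$$R_n(n^{-b/d})\ \ge\ h\varepsilon/3\ \ge\ h^{1+b+x+4\eta}/3.$$
Since $\gamma$ and $\eta$ can be taken arbitrarily small, statement 2 follows.

For statement 1, choose any $b,x>0$ with $b+x>(d-1)/2$, and run the same argument with $\mu=0$. All multipliers then equal $(1,1)$, so the pairs are exact translates. Now $Z_j=\Delta_j$, and (16) follows from Lemma A.1(2). Let $b+x$ decrease to $(d-1)/2$. ∎

### A.5 Proof of Proposition 4.2

For $b\ge b_0'$, the term $m=1$ in (1) shows that $E(b)=(d+1)/2$. For $0<b<b_0'$, use (6). There $(2m-1)b$ increases with $m$ and $X_m(b)$ decreases.

On $[b_m',b_m]$ we have $X_{m+1}\le(2m-1)b\le X_m$, so the maximum in (6) is $(2m-1)b$. On $[b_m,b_{m-1}']$ we have $(2m-3)b\le X_m\le(2m-1)b$, so the maximum is $X_m$. This gives the slopes and continuity for $b>0$.

Finally, $E(b_m)-1=2mb_m$ and $b_m\sim(d-1)/(4dm^2)$. Since $E$ is monotone, the asymptotic formula and continuity at zero follow. ∎

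### A.6 Proof of Theorem 2.1

For the upper bound, apply Theorem 3.1 to translations, with an $m$ that attains the maximum in (1). When $b=0$, use the bound $t$.

For $b\ge(d-1)/2$, the lower bound follows from Theorem 4.1(1) and monotonicity in $\beta$.

Let $0<b<(d-1)/2$, and take any $x>E(b)-1-b$. Let $m$ be the smallest positive integer with $x>X_m(b)$. If $m\ge2$, then $x\le X_{m-1}(b)$, while (6) gives
$$x>\min\{(2m-3)b,\ X_{m-1}(b)\}.$$
Hence $x>(2m-3)b$. If $m=1$, the corresponding requirement is $x>0$, which holds. So Theorem 4.1(2) applies. Letting $x$ decrease to $E(b)-1-b$ gives
$$R_n(n^{-b/d})\ge n^{-E(b)/d-o(1)}.$$
Monotonicity of $R_n$ and continuity of $E$ extend this bound to all sequences $\beta_n$ in the statement, including those with $b=0$. ∎
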